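\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{sproof}{\begin{proof}[Sketch of proof]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Compressed Representations With Perfect Demographic Parity: A Constant-Gap Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest information $I(Y;T)$ that a representation $Y$ can carry about a task $T$ when it is independent of a sensitive attribute $S$ and satisfies the compression constraint $I(X;Y)\le r$ on the data $X$. The known upper and lower bounds can both miss this optimum by a constant fraction of $H(T)$. We determine it, for every finite source and every $r>0$, to within $7.6+\log(1+1/r)$ bits by a linear program of polynomial size. We also give a closed formula that is accurate up to logarithmic terms. For memoryless sources and a rate of $R>0$ bits per symbol, it yields the exact limit $\min\{H(T|S),H(T|X)+R\}$. Finally, we show that the gap has the best possible order at every rate: for a universal $c>0$, it is NP-hard to approximate the optimum within $c\log(2+1/r)$ bits.
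\end{abstract}

\section{Introduction}
Suppose that an agent holds data $X$, a task variable $T$, and a sensitive attribute or secret $S$, with arbitrary dependence among them. For example, $X$ may be a medical record, $T$ a diagnosis, and $S$ the ethnicity of the patient. The agent releases a representation $Y$ that must be independent of $S$. This requirement is called \emph{perfect demographic parity} in fairness and \emph{perfect privacy} in information theory. The representation must also be compressed, in the sense that $I(X;Y)\le r$.

Zamani, Rodr\'iguez-G\'alvez, and Skoglund~\cite{source} asked for the largest utility $I(Y;T)$ under these two constraints, denoted by $g^r$. We answer this question up to an additive term that does not depend on the source and is at most $8.6$ bits for $r\ge1$.

\subsection{Prior work on fairness mechanism design}
Fair representations go back to~\cite{zemel}, and their trade-off with compression is studied in~\cite{vari}. In~\cite[Theorem 1]{source}, $g^r$ is bounded above by $H(T|S)$. It is bounded below by randomizing the constructions of the Functional Representation Lemma and of its strong version (SFRL)~\cite{sfrl}. In~\cite[Theorem 1]{bounded}, the lower bounds are sharpened with a tighter SFRL, and the upper bound becomes
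\begin{equation}\label{eq:oldupper}
g^r\le\min\{H(T|S),\ H(T|X)+r,\ H(T)-I_F(S\to T)\},
\end{equation}
where $I_F$ is the functional information in the terminology of~\cite{flamich}. Each term is obtained by dropping one of the two constraints. There is also a journal paper in this line~\cite{journal}, which we have not been able to consult; our comparisons are with the statements in~\cite{source,bounded}.

\subsection{Prior work on privacy mechanism design}
Mechanisms that observe only $X$ are studied in~\cite{borz} and, with a rate constraint, in~\cite{gun,zhong}. Mechanisms that also observe the secret are studied in~\cite{shkel,king}. Without a rate constraint, the latter problem amounts to one-shot channel simulation. There, the asymptotically optimal constant of the SFRL is now known~\cite{liopt}, and the optimal utility is within $\log e$ bits of $H(T)-I_F(S\to T)$~\cite{ring,flamich}. Exact optimization is NP-hard~\cite{coban}, as it is for the information bottleneck and the privacy funnel~\cite{bruno}.

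Variables that are separately independent of several sources appear in synergistic disclosure~\cite{sample}. The special case $T=(S,X)$ of our problem is a section of the mutual information region of~\cite{egw}, where the memoryless limit of that region is also studied.

\subsection{Contributions}
We treat the two constraints jointly, in both the converse and the design.
\begin{enumerate}
\item Theorem~\ref{th:lp} determines $g^r$ within $7.6+\log(1+1/r)$ bits by an explicit linear program.
\item Theorem~\ref{th:closed} gives a closed formula up to logarithmic terms, and Corollary~\ref{cor:iid} gives the exact memoryless limit.
\item Theorem~\ref{th:tight} shows that the term $\log(1/r)$ is necessary for our program. Unless $\mathrm P=\mathrm{NP}$, no bounds computable in polynomial time improve our worst-case gap by more than a universal factor.
\end{enumerate}

Our design is a rejection sampler whose index is described given the proposals. This idea comes from the ring toss code of~\cite{ring}, and the proof of~\eqref{eq:utility} adapts the argument of~\cite{ring,flamich}. The levels in our program are related to the layer decompositions of~\cite{sfrl,layered,flamich}. The main new ingredient is~\eqref{eq:rate}. It is an estimate in the spirit of soft covering~\cite{cuff}, and it bounds the leakage about $X$ of a sampler that is kept exactly independent of $S$.

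\section{System Model and Problem Formulation}
Let $(S,X,T)\sim P_{S,X,T}$ take values in finite alphabets, from which letters of probability zero have been removed. Logarithms are in base two and $a^+=\max\{a,0\}$. We write $P(s|t)$ for $P_{S|T}(s|t)$, and so on. Following~\cite{source}, let
\begin{equation}\label{eq:problem}
g^r=g^r(P_{S,X,T})=\sup_{P_{Y|S,X,T}:\ I(Y;S)=0,\ I(X;Y)\le r}I(Y;T),
\end{equation}
where $Y$ is discrete. We call $Y$ \emph{feasible} if it satisfies both constraints.

The information density is $\imath(A;B)=\log\frac{P(A,B)}{P(A)P(B)}$. Let $\kappa=(\log e)/e<0.531$. Since $z\log(1/z)\le\kappa$ for all $z>0$, we have
\begin{equation}\label{eq:pos}
\E[\imath(A;B)^+]\le I(A;B)+\kappa .
\end{equation}

\begin{remark}
As in~\cite{source,bounded}, the mechanism observes $(S,X,T)$. If the Markov chain $(S,T)-X-Y$ is imposed, our upper bounds remain valid, but our lower bounds need not.
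\end{remark}

\section{Main Results}
We start with the tool behind our lower bounds. A \emph{weighted refinement} is a pair $(U,w)$, where $U$ is a finite random variable that is jointly distributed with $(S,X,T)$ and determines $T$, and $w$ is a positive function on the support of $U$ such that
\begin{equation}\label{eq:adm}
w(u)P(s|u)\le P(s)\qquad\text{for all }s,u.
\end{equation}
Its \emph{cost} and its (random) \emph{load} are
\[
\Gamma=\E\log\frac1{w(U)}\qquad\text{and}\qquad Z=w(U)\frac{P(X|U)}{P(X)}.
\]
Informally, $w(u)$ is the posterior probability that we would like the representation to assign to $u$.

\begin{lemma}\label{lem:sampler}
For every weighted refinement and every $\theta\in(0,1)$, there is a finite $Y$ with $I(Y;S)=0$ and
\begin{align}
H(T|Y)&\le\Gamma+\log\frac e\theta,\label{eq:utility}\\
I(X;Y)&\le\E\log\frac{2+\theta Z}{2-\theta}.\label{eq:rate}
\end{align}
\end{lemma}

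The next lemma lets us meet a prescribed rate with no overshoot.

\begin{lemma}\label{lem:budget}
Let $r>0$. If a weighted refinement satisfies $\E\log\frac{2+Z}{3}\le r$, then
\[
g^r\ge H(T)-\Gamma-\log(1+1/r)-4-\log e .
\]
\end{lemma}

Both lemmas are proved in Appendix A.

\subsection{Bounds With a Constant Gap}
Let $m=\lceil\log|\mathcal T|\rceil$. Consider the distributions $Q(s,x,t,\ell)$ that extend $P_{S,X,T}$ by a \emph{level} $L\in\{0,\dots,m\}$ and whose marginals satisfy
\begin{gather}
Q(s,t,\ell)\le2^{\ell+1}P(s)Q(t,\ell)\qquad\text{for all }s,t\text{ and all }\ell<m,\label{eq:c1}\\
\sum_{x,t}\sum_{\ell<m}\sum_{k\ge1}\Big(Q(x,t,\ell)-2^{\ell+k+1}P(x)Q(t,\ell)\Big)^+\le r.\label{eq:c2}
\end{gather}
The choice $L\equiv m$ is always allowed. Define
\[
G^r=H(T)-\min_Q\E_Q[L].
\]
The terms of~\eqref{eq:c2} with $2^kP(x)\ge1$ vanish. With one slack variable for each remaining term, the minimum is therefore a linear program. For rational $P_{S,X,T}$ and $r$, its size is polynomial in the length of the input.

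\begin{theorem}\label{th:lp}
For every $P_{S,X,T}$ and every $r>0$,
\[
G^r-\log(1+1/r)-7.6\ \le\ g^r\ \le\ G^r .
\]
The upper bound also holds for $r=0$.
\end{theorem}
\begin{sproof}
A feasible $Y$ gives the level $L=\min\{m,\lfloor-\log P(T|Y)\rfloor\}$. Parity implies~\eqref{eq:c1}, and compression implies~\eqref{eq:c2}. In the other direction, a solution of the program gives a weighted refinement with $U=(T,L)$, to which Lemma~\ref{lem:budget} applies. Appendix B contains the full proof.
\end{sproof}

\subsection{Bounds in Closed Form}
Define
\[
\Delta=\E\left[\left(\log\frac{P(T|X)}{P(T|S)}\right)^{\!+}\right]\qquad\text{and}\qquad F^r=H(T|S)-(\Delta-r)^+ .
\]
Equivalently,
\[
F^r=\min\left\{H(T|S),\ r+\E\log\frac1{\max\{P(T|S),P(T|X)\}}\right\}.
\]

\begin{theorem}\label{th:closed}
For every $P_{S,X,T}$ and every $r>0$,
\[
F^r-\log\big(H(T)-F^r+3\big)-\big(\log\tfrac1r\big)^+-6.01\ \le\ g^r\ \le\ F^{r+1.54}\ \le\ F^r+1.54 .
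\]
The upper bounds also hold for $r=0$.
\end{theorem}
\begin{sproof}
For the converse, each constraint gives a pointwise bound on $\imath(Y;T)$, and we combine the two before taking expectations. For the design, we choose the level as an explicit function of $\imath(S;T)$ and $\imath(X;T)$ and apply Lemma~\ref{lem:sampler}. Appendix C contains the full proof.
\end{sproof}

Thus, up to the stated errors, each bit of rate buys one bit of utility until $r=\Delta$, and further rate buys nothing.

\begin{corollary}\label{cor:iid}
Let $r_n>0$ satisfy $r_n/n\to R\ge0$ and $(\log(1/r_n))^+=o(n)$. Then
\[
\lim_{n\to\infty}\frac1n\,g^{r_n}\big(P_{S,X,T}^{\otimes n}\big)=\min\{H(T|S),\ H(T|X)+R\}.
\]
\end{corollary}
\begin{proof}
For the product source, $\Delta$ is the expected positive part of a sum of $n$ bounded i.i.d.\ variables with mean $H(T|S)-H(T|X)$. By the law of large numbers, $\Delta/n\to(H(T|S)-H(T|X))^+$. All error terms in Theorem~\ref{th:closed} are $o(n)$.
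\end{proof}

\begin{remark}
The first logarithm in Theorem~\ref{th:closed} cannot be dropped. For constant $X$ and $r\ge1$, we have $H(T)-F^r=I(S;T)$, and this term is the logarithmic loss of the SFRL, which is necessary in general~\cite{sfrl}.
\end{remark}

\subsubsection*{Comparison and Discussion}
The mechanisms behind~\cite[Theorem 1]{source} and~\cite[Theorem 1]{bounded} all satisfy the stronger constraint $I(X,S;Y)\le r$. Their utility is therefore at most $H(T|X,S)+r$, whichever version of the SFRL is used. By Corollary~\ref{cor:iid}, on $n$ independent copies at rate $r=nR>0$ they fall short of the optimum by at least
\[
n\min\{I(S;T|X),\ I(X;T|S)-R\}-o(n).
\]
Our mechanism avoids this loss because it may reveal much about the pair $(X,S)$ while revealing little about $X$ and nothing about $S$. The upper bound~\eqref{eq:oldupper} can also be far from the optimum.

\begin{example}
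Let $T=(T_1,T_2)$, where $T_1$, $T_2$, and $K$ are independent uniform $n$-bit strings and $n\ge2$. Let $*$ be an erasure symbol. According to an independent fair coin, let $(S,X)$ equal
\[
\big((K,T_2),(K\oplus T_1,*)\big)\qquad\text{or}\qquad\big((K,*),(K\oplus T_1,T_2)\big).
\]
Then $H(T|X,S)=0$, $H(T|S)=H(T|X)=3n/2$, and $\Delta=n/2$. Take $r=1$. The earlier lower bounds are at most $1$. Since $I_F\le I+\log(I+1)+1$, where $I$ is the mutual information~\cite[Proposition 3]{flamich}, the bound~\eqref{eq:oldupper} is at least $3n/2-\log(n+2)$. Theorem~\ref{th:closed} gives $n-\log(n+2)-5.01\le g^1\le n+2.54$.
\end{example}

Our constants are not optimized, so the earlier bounds can be numerically better when $H(T)$ is a few bits or $r$ is very small. For $r\ge1$, no valid bound can improve either side of Theorem~\ref{th:lp} by more than $8.6$ bits on any source.

\subsection{Tightness of the Gap}
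The gap in Theorem~\ref{th:lp} is of order $\log(2+1/r)$. This order cannot be improved.

\begin{theorem}\label{th:tight}
\leavevmode
\begin{enumerate}
\item[(i)] For every $r\in(0,1)$ there is a source with $g^r\le G^r-\log(1/r)$ and $g^r\le F^r-\log(1/r)+1$. There are also sources with $g^0=0$ and arbitrarily large $G^0$ and $F^0$.
\item[(ii)] There is a universal $c>0$ such that, for every fixed $r>0$, it is NP-hard to approximate $g^r$ within $c\log(2+1/r)$ bits, given the rational table $P_{S,X,T}$. It is NP-hard to approximate $g^0$ within any additive constant.
\end{enumerate}
\end{theorem}
\begin{sproof}
Let $S$ and $X$ be binary vectors that differ in one coordinate, selected by the task. A representation that is independent of $S$ and nearly independent of $X$ cannot move the mean of $X-S$ by much. This imposes approximate linear constraints on the posterior of the task. In (i) they force the posterior to be spread out. In (ii) they enforce the consistency test of a two-player game. Appendix D contains the full proof.
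\end{sproof}

\section{Conclusion}
At every positive rate, the optimal utility of a compressed representation with perfect demographic parity is given by a linear program, up to an additive term that does not depend on the source. Unless $\mathrm P=\mathrm{NP}$, this term has the best order attainable in polynomial time. Up to a further logarithm, the utility equals $H(T|S)-(\Delta-r)^+$, which settles the memoryless limit at positive rates. The best numerical constants remain open.

\section*{Appendix A}
\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
\emph{Construction.} Summing~\eqref{eq:adm} over $s$ gives $w\le1$. Put
\[
\zeta=\sum_u\frac{P(u)}{w(u)}\ge1,\qquad\pi(u)=\frac{P(u)}{\zeta w(u)},\qquad p=\frac\theta\zeta,\qquad a_s(u)=\theta w(u)\frac{P(s|u)}{P(s)}.
\]
Then $0\le a_s(u)\le\theta$ by~\eqref{eq:adm}, and $\pi(u)a_s(u)=pP(u|s)$.

Let $Y=(U_1,U_2,\dots)$ be i.i.d.\ with law $\pi$ and independent of $S\sim P_S$. Given $(S,Y)$, accept each index $i$ independently with probability $a_S(U_i)$, and let $J$ be the first accepted index. Set $U=U_J$, let $T$ be the value determined by $U$, and draw $X$ from $P_{X|S,U}$ with fresh randomness. We have
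\[
\Pr(S=s,U=u,J=j)=P(s,u)\,p(1-p)^{j-1}.
\]
Hence $(S,X,T,U)$ has the prescribed law, and $J$ is geometric and independent of it. We make $Y$ finite in the last step.

\emph{Utility.} Let $q_j(Y)=\theta w(U_j)(1-p)^{j-1}$. Since $\E_\pi w=1/\zeta$, we have $\E\sum_jq_j(Y)=1$, and so $\E[q_J(Y)/P(J|Y)]\le1$. As $T$ is a function of $(Y,J)$, Jensen's inequality gives
\[
H(T|Y)\le H(J|Y)\le\E\log\frac1{q_J(Y)}=\Gamma+\log\frac1\theta+\frac{1-p}p\log\frac1{1-p}\le\Gamma+\log\frac e\theta .
\]

\emph{Rate.} Fix $x$ and put $b_{s'}(v)=\theta w(v)P(s',x|v)/P(x)$. Summing over the possible values of $S$ and $J$,
\begin{equation}\label{eq:lr}
\Lambda(x,Y):=\frac{P(x|Y)}{P(x)}=\sum_{k\ge1}\sum_{s'}b_{s'}(U_k)\prod_{i<k}\big(1-a_{s'}(U_i)\big).
\end{equation}
Note that $\E_\pi a_{s'}=p$ and $\E_\pi b_{s'}=pP(s'|x)$.

Condition on $(S,X,U,J)=(s,x,u,j)$, and let $z$ be the corresponding value of $Z$, so that $\sum_{s'}b_{s'}(u)=\theta z$. Under this conditioning the $U_i$ are independent. We have $U_j=u$ and $U_i\sim\pi$ for $i>j$. For $i<j$, the law of $U_i$ is $\pi_s=\pi\cdot(1-a_s)/(1-p)$, which satisfies
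\[
\frac{1-\theta}{1-p}\,\pi\le\pi_s\le\frac1{1-p}\,\pi .
\]
Consequently, for every $s'$,
\[
\E_{\pi_s}b_{s'}\le\frac{pP(s'|x)}{1-p}\qquad\text{and}\qquad0\le\E_{\pi_s}[1-a_{s'}]\le\gamma:=1-\frac{(1-\theta)p}{1-p}.
\]
Splitting~\eqref{eq:lr} into $k<j$, $k=j$, and $k>j$, we obtain
\begin{align*}
\E[\Lambda(x,Y)\mid s,x,u,j]&\le\frac p{1-p}\sum_{k<j}\gamma^{k-1}+\theta z\gamma^{j-1}+\gamma^{j-1}\sum_{k>j}p(1-p)^{k-j-1}\\
&=\frac p{1-p}\sum_{k<j}\gamma^{k-1}+(1+\theta z)\gamma^{j-1}.
\end{align*}
Now average over $J$, which is independent of $(S,X,U)$. Since $1-(1-p)\gamma=(2-\theta)p$ and $\Pr(J>k)=(1-p)^k$,
\[
\E\gamma^{J-1}=\frac1{2-\theta}\qquad\text{and}\qquad\frac p{1-p}\sum_{k\ge1}\Pr(J>k)\gamma^{k-1}=\frac1{2-\theta}.
\]
Thus $\E[\Lambda(X,Y)\mid S,X,U]\le(2+\theta Z)/(2-\theta)$. Because $I(X;Y)=\E\log\Lambda(X,Y)$, the conditional Jensen inequality proves~\eqref{eq:rate}.

\emph{Finite alphabet.} The posterior $\rho=P_{S,X,T|Y}$ lies almost surely in the compact set of distributions with $S$-marginal $P_S$. The map $\rho\mapsto(\rho,H(\rho_T),H(\rho_X))$ is continuous. By Carath\'eodory's theorem, its mean is also attained by a finite mixture of points of that set. The index of this mixture is a finite representation of the same source. It is independent of $S$ and has the same values of $H(T|Y)$ and $I(X;Y)$.
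\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
We lower the weights where the load is large. Let
\[
\lambda=\frac r{1+r},\qquad D=\log(1+Z/2),\qquad N=\lfloor(1-\lambda)D\rfloor\ge0 .
\]
The hypothesis says that $\E D\le r+\log(3/2)$, so $\E N\le1$. Comparison with the distribution $2^{-n-1}$ on $n\ge0$ gives $H(N)\le\E N+1\le2$.

Set $U'=(U,N)$ and $w'(u,n)=2^{-n}w(u)P(n|u)$. Then
\[
w'(u,n)P(s|u,n)=2^{-n}w(u)P(s,n|u)\le P(s),
\]
so $(U',w')$ is a weighted refinement. Its cost is $\Gamma+\E N+H(N|U)\le\Gamma+3$. The same calculation with $x$ in place of $s$ shows that its load satisfies
\[
Z'\le2^{-N}Z\le2Z(1+Z/2)^{\lambda-1}.
\]

Apply Lemma~\ref{lem:sampler} to $(U',w')$ with $\theta=\lambda/2$. The mean value theorem gives $1+\lambda v(1+v)^{\lambda-1}\le(1+v)^\lambda$ for $v\ge0$. Taking $v=Z/2$ yields $\log(1+\theta Z'/2)\le\lambda D$. By convexity, $-\log(1-\lambda/4)\le\lambda\log(4/3)$. Therefore
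\[
I(X;Y)\le\lambda\E D+\lambda\log(4/3)\le\lambda(r+1)=r .
\]
Moreover, $H(T|Y)\le\Gamma+3+\log(2e/\lambda)=\Gamma+4+\log e+\log(1+1/r)$.
\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Theorem~\ref{th:lp}]
\emph{Upper bound.} Let $Y$ be feasible, put $L=\min\{m,\lfloor-\log P(T|Y)\rfloor\}$, and let $Q$ be the law of $(S,X,T,L)$. Since $\E L\le H(T|Y)$, it suffices to verify~\eqref{eq:c1} and~\eqref{eq:c2}.

For $\ell<m$, let $\mathcal Y_{t,\ell}=\{y:2^{-\ell-1}<P(t|y)\le2^{-\ell}\}$. Then
\begin{equation}\label{eq:layer}
2^{\ell+1}Q(t,\ell)=2^{\ell+1}\sum_{y\in\mathcal Y_{t,\ell}}P(y)P(t|y)\ge\sum_{y\in\mathcal Y_{t,\ell}}P(y).
\end{equation}
Independence gives $P(s,t,y)\le P(s)P(y)$. Summing over $y\in\mathcal Y_{t,\ell}$ and using~\eqref{eq:layer} proves~\eqref{eq:c1}.

Next, for fixed $x$ and $k$,
\begin{align*}
\sum_t\sum_{\ell<m}\big(Q(x,t,\ell)-2^{\ell+k+1}P(x)Q(t,\ell)\big)^+
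&\stackrel{(a)}\le\sum_{t,y}\big(P(x,t,y)-2^kP(x)P(y)\big)^+\\
&\stackrel{(b)}\le\sum_y\big(P(x,y)-2^kP(x)P(y)\big)^+ .
\end{align*}
Step (a) uses~\eqref{eq:layer}, subadditivity of the positive part, and disjointness of the sets $\mathcal Y_{t,\ell}$ for fixed $t$. Step (b) uses $\sum_t(a_t-b)^+\le(\sum_ta_t-b)^+$ for $a_t,b\ge0$. For every $z\ge0$,
\[
\sum_{k\ge1}(z-2^k)^+\le\int_0^\infty(z-2^a)^+\,da\le z\log z-(z-1)\log e .
\]
Take $z=P(x,y)/(P(x)P(y))$ and average under $P_XP_Y$. This bounds the left side of~\eqref{eq:c2} by $I(X;Y)\le r$.

\emph{Lower bound.} Let $Q$ be optimal. Take $U=(T,L)$ and
\[
w(t,\ell)=\begin{cases}2^{-\ell-2},&\ell<m,\\ Q(t,m),&\ell=m.\end{cases}
\]
Condition~\eqref{eq:adm} follows from~\eqref{eq:c1} for $\ell<m$, and from $Q(s,t,m)\le P(s)$ for $\ell=m$. With $q=Q(L=m)$, the top level contributes at most $q\log(|\mathcal T|/q)$ to the cost. Hence
\begin{equation}\label{eq:cost}
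\Gamma\le\E L+2(1-q)+q\log\frac1q=\E L+2+q\log\frac1{4q}\le\E L+2+\frac\kappa4 .
\end{equation}

Let $\psi(z)=\sum_{k\ge0}(1-2^k/z)^+$. On $\{L=m\}$ we have $Z\le1$, so $\psi(Z)=0$. If $\ell<m$ and $z$ is the load at $(x,t,\ell)$, the summand of~\eqref{eq:c2} equals $Q(x,t,\ell)(1-2^{k-1}/z)^+$. Thus~\eqref{eq:c2} states that $\E\psi(Z)\le r$.

We claim that $\log\frac{2+z}3\le\psi(z)$ for all $z>0$. This is clear for $z\le1$. On $[2^j,2^{j+1}]$ with $j\ge0$, we have $\psi(z)=j+1-(2^{j+1}-1)/z$. This is concave in $\ln z$, while $\log(2+z)$ is convex in $\ln z$. It therefore suffices to check the points $z=2^j$, where $\psi(2^j)=j-1+2^{-j}$. For $j=0$ there is equality. For $j=1$ we have $\log(4/3)<1/2$. For $j\ge2$ we have $(2+2^j)/3\le2^{j-1}$. This proves the claim.

Lemma~\ref{lem:budget} now applies. Together with~\eqref{eq:cost}, it gives the lower bound, since $6+\log e+\kappa/4<7.6$.
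\end{proof}

\section*{Appendix C}
\begin{proof}[Proof of Theorem~\ref{th:closed}]
\emph{Upper bound.} Let $Y$ be feasible. The variables
\[
A_1=\frac{P(Y|T)}{P(Y|S,T)}\qquad\text{and}\qquad A_2=\frac{P(Y|T)}{P(Y|X,T)}
\]
have expectation at most one. Since $P(t|s)P(y|s,t)\le P(y|s)=P(y)$ and $P(t|x)P(y|x,t)\le P(y|x)$, we have almost surely
\[
2^{\imath(Y;T)}P(T|S)\le A_1\qquad\text{and}\qquad2^{\imath(Y;T)}P(T|X)\le2^{\imath(X;Y)}A_2 .
\]
It follows that
\[
\imath(Y;T)+\log\max\{P(T|S),P(T|X)\}\le\imath(X;Y)^++\log(A_1+A_2).
\]
Taking expectations and using~\eqref{eq:pos} and Jensen's inequality gives
\[
I(Y;T)\le H(T|S)-\Delta+r+\kappa+1 .
\]
Also, $I(Y;T)\le I(Y;S,T)=I(Y;T|S)\le H(T|S)$. Hence $g^r\le F^{r+1.54}\le F^r+1.54$.

\emph{Lower bound.} Let $\mu=\min\{r,1\}$ and $\theta=2\mu/3$. The function $\log\frac{2+\theta}{2-\theta}$ is convex on $[0,2/3]$, with endpoint values $0$ and $1$. It is therefore at most $\mu$.

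Let $D=(\imath(X;T)-\imath(S;T))^+$, so that $\E D=\Delta$. Choose $\beta\in[0,1]$ with $\beta\Delta=\min\{\Delta,r-\mu\}$, and set
\[
N=\big\lfloor\imath(S;T)^++(1-\beta)D\big\rfloor+1,\qquad U=(T,N),\qquad w(t,n)=2^{-n}P(n|t).
\]
The quantity $w(t,n)P(s|t,n)=2^{-n}P(s,n|t)$ vanishes unless $2^n\ge P(s|t)/P(s)$, in which case it is at most $P(s)$. So~\eqref{eq:adm} holds. Similarly, $Z\le2^{\imath(X;T)-N}\le2^{\beta D}$. Since $\beta D\ge0$, Lemma~\ref{lem:sampler} gives a representation independent of $S$ with
\[
I(X;Y)\le\beta\Delta+\log\frac{2+\theta}{2-\theta}\le r .
\]

Let $K=H(T)-F^r=I(S;T)+(\Delta-r)^+$. From~\eqref{eq:pos} and $(1-\beta)\Delta\le(\Delta-r)^++1$, we get $\E N\le K+2+\kappa$. As $N$ is a positive integer, comparison with the geometric law gives $H(N)\le\log(e\,\E N)$. The cost is $\E N+H(N|T)$, so~\eqref{eq:utility} yields
\[
H(T|Y)\le K+\log(K+3)+\log\frac1\mu+\Big(2+\kappa+2\log e+\log\frac32\Big).
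\]
The constant in parentheses is less than $6.01$.
\end{proof}

\section*{Appendix D}
\begin{proof}[Proof of Theorem~\ref{th:tight}(i)]
Let $d=2n+1$ with $n\ge1$. Let $X$ be a uniform $(n+1)$-element subset of $\{1,\dots,d\}$, let $T$ be a uniform element of $X$, and let $S=X\setminus\{T\}$. Then $T$ is uniform and $P(T|S)=P(T|X)=1/(n+1)\le2/d$ almost surely. Hence $\Delta=0$, and $L\equiv0$ satisfies~\eqref{eq:c1} and~\eqref{eq:c2}. For all $r\ge0$ we thus have $G^r=\log d$ and $F^r=\log(n+1)\ge\log d-1$.

Let $Y$ be feasible. Fix $y$ and write $q_i=P(T=i|y)$ and $p=(n+1)/d$. Independence of $S$ and $Y$ gives
\begin{equation}\label{eq:shift}
\Pr(i\in X|y)=\frac nd+q_i=p+q_i-\frac1d .
\end{equation}
If $r=0$, the left side equals $p$. Then $q$ is uniform, and $g^0=0$.

For $r>0$, take $d\ge4/r$ and put $f(x)=4\sum_iq_i(\mathbf 1\{i\in x\}-p)$. By~\eqref{eq:shift}, $\E[f(X)|y]=4\|q\|_2^2-4/d$. Under $P_X$ we have $\Pr(A\subseteq X)\le p^{|A|}$ for every set $A$. Expanding the product $\prod_i(1+(e^{4q_i}-1)\mathbf 1\{i\in X\})$ and then using Hoeffding's lemma gives
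\[
\E_{P_X}e^{f}\le\prod_ie^{-4pq_i}\big(1+p(e^{4q_i}-1)\big)\le e^{2\|q\|_2^2}.
\]
By the Donsker--Varadhan inequality, the divergence of $P_{X|y}$ from $P_X$ is at least $2\|q\|_2^2-4/d$ nats. Averaging over $y$ gives $\E\|q\|_2^2\le r/2+2/d\le r$. By Jensen's inequality,
\[
H(T|Y)\ge-\log\E\|q\|_2^2\ge\log(1/r).
\]
Hence $g^r\le\log d-\log(1/r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tight}(ii)]
We use two known results.
\begin{itemize}
\item There is $\epsilon>0$ such that it is NP-hard to distinguish $3$-colorable graphs (yes instances) from graphs in which every $3$-coloring leaves at least an $\epsilon$ fraction of the edges monochromatic (no instances)~\cite{petrank}.
\item If a two-player one-round game has value at most $1-\delta$, then its $k$-fold parallel repetition has value at most $2^{-\alpha k}$, where $\alpha>0$ depends only on $\delta$ and the number of answers~\cite{raz}.
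\end{itemize}
Given a graph, choose a uniform edge and a uniform endpoint of it. Player $0$ receives the edge and answers with one of its six proper colorings. Player $1$ receives the endpoint and answers with a color. They win if they agree on that endpoint. In a no instance the value is at most $1-\epsilon/2$, so the $k$-fold game has value at most $2^{-\alpha k}$ for a universal $\alpha>0$. This game and its symmetry under permutations of the colors are used in~\cite{domatic}; color symmetry is also used in~\cite{coban}.

\emph{The source.} Fix $k\ge k_0:=\lceil40/\alpha\rceil$. Let $C=(C_0,C_1)$ be the questions of the $k$-fold game, and let $\mathcal A$ and $\mathcal B$ be the answer sets, of sizes $6^k$ and $3^k$. For $a\in\mathcal A$, let $\phi_C(a)\in\mathcal B$ be the unique answer that wins with $a$.

Let $A$ be uniform on $\mathcal A$ and $W$ uniform on $\{0,1\}^{\mathcal B}$, with $C$, $A$, and $W$ independent. Put $B=\phi_C(A)$ and $\sigma=W_B$, and let $W'$ be $W$ with coordinate $B$ flipped. Define
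\[
S=(C,W),\qquad X=(C,W'),\qquad T=(T_1,T_2),
\]
where $T_1=(\sigma,C_\sigma)$, and $T_2=A$ if $\sigma=0$ and $T_2=B$ if $\sigma=1$. For fixed $k$, this table can be computed in polynomial time. The bit $\sigma$ is uniform and independent of $(C,A)$, and $B$ is uniform given $C$. With $h=\frac k2\log18$, we therefore have
\[
H(T_2|T_1)=h\qquad\text{and}\qquad H(T|C)=h+1 .
\]

\emph{Yes instances.} Fix a proper coloring. Let $Y$ consist of $k$ independent uniform permutations of the colors, independent of $(C,W)$. Let $A$ be the answer to $C_0$ given by the $k$ permuted colorings. Then $A$ is uniform and independent of $(C,W)$, so the source has the required law, and $Y$ is independent of $S$. Given $(Y,C)$, the index $B$ is fixed and $W'$ is uniform. Thus $Y$ is also independent of $X$. Finally, $T_2$ is a function of $(Y,T_1)$. Hence $g^r\ge I(Y;T_2|T_1)=h$ for all $r\ge0$.

\emph{No instances.} Let $Y$ be independent of $S$. Then $Y$ is independent of $C$, and $W$ is uniform given $(Y,C)$. Define the following functions of $(Y,C)$:
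\[
\mu_i(b)=\Pr(\sigma=i,B=b\mid Y,C),\qquad\omega=\sum_b\min\{\mu_0(b),\mu_1(b)\}=\frac{1-\|\mu_0-\mu_1\|_1}2 .
\]

\emph{Claim 1: if $\E\omega\ge3/16$, then $I(Y;T)\le h-\alpha k/32$.}

Let $M=2^{(\alpha k-4)/2}$. For each $(t_1,y)$, list the answers $t_2$ with $P(t_2|t_1,y)\ge1/M$; the list is empty if $P(t_1,y)=0$. Each list has at most $M$ entries. Let $\mathcal E$ be the event that the lists of $((0,C_0),Y)$ and $((1,C_1),Y)$ contain a winning pair. The players can use $Y$ as shared randomness and choose uniformly from their lists, answering arbitrarily when a list is empty. They win with probability at least $\Pr(\mathcal E)/M^2$, so $\Pr(\mathcal E)\le M^22^{-\alpha k}=1/16$.

Fix a value of $(Y,C)$ outside $\mathcal E$. For each $b$, either $b$ is missing from the list of player $1$, or all of $\phi_C^{-1}(b)$ is missing from the list of player $0$. So $T_2$ is missing from the list of $(T_1,Y)$ with conditional probability at least $\omega$. Overall, this happens with probability at least $3/16-1/16=1/8$. It follows that
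\[
H(T_2|T_1,Y)\ge\frac18\log M=\frac{\alpha k-4}{16}.
\]
Since $I(Y;T_1)\le I(Y;C,\sigma)\le1$ and $\alpha k\ge40$,
\[
I(Y;T)\le1+h-\frac{\alpha k-4}{16}\le h-\frac{\alpha k}{32}.
\]

\emph{Claim 2: if $I(X;Y)\le3^{-k}$, then $\E\omega\ge3/16$.}

By the definition of $W'$, we have $\Pr(W'_b=1|Y,C)=\frac12+\mu_0(b)-\mu_1(b)$. Given $C$ alone, the bits $W'_b$ are independent and uniform. Pinsker's inequality therefore gives
\[
I(X;Y)\ge\sum_bI(W'_b;Y|C)\ge2(\log e)\,\E\|\mu_0-\mu_1\|_2^2 .
\]
Since $|\mathcal B|=3^k$, the Cauchy--Schwarz inequality yields $\E\|\mu_0-\mu_1\|_1\le(2\log e)^{-1/2}<5/8$, which proves the claim.

\emph{Claim 3: if $I(Y;T)>h-0.1$, then $\E\omega\ge3/16$.}

The pair $(\sigma,B)$ is a function of $(T,C)$. Thus $I(Y;T)\le I(Y;T|C)\le h+1-H(\sigma,B|Y,C)$, and so $H(\sigma,B|Y,C)<1.1$. The event $\{\sigma=i,B=b\}$ implies $W_b=i$. Hence $\mu_i(b)\le1/2$, and $\mu_i(b)+\mu_{i'}(b')\le3/4$ whenever $b\ne b'$.

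In particular, the distribution $(\mu_i(b))_{i,b}$ always has entropy at least $1$. If two of its atoms exceed $3/8$, they share the same $b$, and then $\omega>3/8$. So when $\omega<3/8$, at most one atom exceeds $3/8$, and the entropy is at least $\frac12+\frac12\log\frac83>1.2$. Therefore $\Pr(\omega<3/8)\le1/2$, which proves the claim.

\emph{Choice of $k$.} If $0<r\le3^{-k_0}$, take $k=\lfloor\log_3(1/r)\rfloor$. By Claims 1 and 2, no instances have $g^r\le h-\alpha k/32$. If $r>3^{-k_0}$, take $k=k_0$. By Claims 1 and 3 and $\alpha k_0/32>0.1$, no instances have $g^r\le h-0.1$. In both cases, the gap between yes and no instances is at least $c'\log(2+1/r)$ for a universal $c'>0$, and we take $c=c'/3$. If $r=0$, Claims 1 and 2 apply for every $k\ge k_0$, so the gap can be made larger than any constant.
\end{proof}

\end{document}
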